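\documentclass[aps,reprint,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newcommand{\Do}[1]{\mathrm{do}(#1)}
\newcommand{\corr}[1]{\langle #1 \rangle}

\begin{document}
\title{An Exchange Argument for Observational-Interventional Bell Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observations and interventions together test a classical causal model more
stringently than observations alone. For the instrumental scenario with binary
outcomes and any number of inputs, Poderini \emph{et al.} showed that one
trivial and one Hardy-like class of inequalities describe all classical data.
We give a short, self-contained proof of this theorem. It replaces the
elimination of variables and the appeal to Fine's theorem in earlier proofs by
one exchange of probability weights. When no classical model exists, the
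exchange forces two probabilities to vanish, and these zeros single out a
violated inequality. The same argument also proves the theorems of Fine and
Pironio on the completeness of the CHSH inequalities.
\end{abstract}

\maketitle

\section{Introduction}

Bell's theorem \cite{bell} shows that a classical common cause cannot account
for all quantum correlations. Similar gaps occur in other causal structures,
among them the instrumental scenario \cite{pearl,chaves}, where the outcome of
one party serves as the input of the other. There the experimenter can also
intervene, by setting that input by hand, and the resulting data can expose
nonclassicality that passive observation misses \cite{gachechiladze}.

Poderini, Nery, Moreno, Zamora, Lauand and Chaves \cite{poderini} characterized
the classical observational-interventional data for binary outcomes and any
number $l$ of inputs (their Proposition~1). For $l=2$ they pass to a Bell
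scenario, derive the CHSH inequalities \cite{chsh} from Hardy-like ones
\cite{hardy}, and use Fine's theorem \cite{fine} that the CHSH inequalities
guarantee a local model. For larger $l$ they combine the models obtained for
pairs of inputs.

Equivalent results are known in two fields. In causal inference, Richardson and
Robins \cite{rr14} stated the characterization as sharp bounds on the
interventional probabilities, extending the case $l=2$ \cite{balke,dawid}.
Their proof \cite{rr24} eliminates two unknowns in turn, each time through
sixteen comparisons of a lower with an upper bound. Strassen's theorem can
replace the first elimination \cite{song}. In Bell nonlocality, Fine's theorem
was extended to any number of inputs on one side \cite{sliwa,collins}, and then
by Pironio \cite{pironio} to any number of outcomes on that side, by an
inductive Fourier--Motzkin elimination. Halliwell \cite{halliwell} gave two
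simple proofs of Fine's theorem, both assuming unbiased marginals.

Here we prove the full characterization without solving any system of
inequalities. We keep Fine's starting point, also used in
Refs.~\cite{pironio,rr24,hall}: for each input, consider a joint distribution of
the first outcome and both potential values of the second, and try to make
these distributions agree on the latter pair. Agreement depends on one real
parameter, a fact that also appears in recent work on how many inputs a Bell
test needs \cite{cruzeiro,onesided}. The elimination proofs compute the range
of this parameter and compare the resulting bounds. We ask only which
probabilities must vanish at the ends of the range. The answer comes from the
standard move on a $2\times2$ table with fixed margins \cite{diaconis}, familiar
from maximal couplings, and it identifies the violated inequality at once. Our
contribution is this way of finishing the proof.

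Section~\ref{sec:scenario} fixes the notation. Section~\ref{sec:proof} proves
the characterization and then applies the argument to the Bell scenario.
Section~\ref{sec:discussion} discusses its scope.

\section{Instrumental scenario and potential outcomes}
\label{sec:scenario}

The instrumental scenario has the causal arrows $X\to A\to B$ and
$A\leftarrow\Lambda\to B$, with $\Lambda$ latent. We take
$x\in\{0,\ldots,l-1\}$ and $a,b\in\{0,1\}$, and write $\bar a=a\oplus1$. The
\emph{data} are probability distributions $p(a,b|x)$ and $p(b|\Do{a})$. They
are \emph{classical} if they can be written as
\begin{equation}
\label{eq:model}
\begin{aligned}
p(a,b|x)&=\sum_\lambda p(\lambda)\,p(a|x,\lambda)\,p(b|a,\lambda),\\
p(b|\Do{a})&=\sum_\lambda p(\lambda)\,p(b|a,\lambda).
\end{aligned}
\end{equation}

As usual \cite{balke}, let $B_a$ stand for the value that $B$ would take if $A$
were set to $a$, so that $B=B_A$. We call the string $B_0B_1$ the \emph{type}.
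A \emph{completion} at the input $x$ is a distribution $q$ of three bits
$(A,B_0,B_1)$ such that, for all $a,b$,
\begin{equation}
\label{eq:completion}
\begin{aligned}
q(A=a,B_a=b)&=p(a,b|x),\\
q(B_a=b)&=p(b|\Do{a}).
\end{aligned}
\end{equation}

The data are classical exactly when there are completions, one at each input,
with the same distribution of types. Indeed, given \eqref{eq:model}, draw
$\lambda$ and then draw $A,B_0,B_1$ independently from $p(a|x,\lambda)$,
$p(b|0,\lambda)$ and $p(b|1,\lambda)$. Conversely, given such completions, take
the type as $\lambda$, draw $A$ from its conditional distribution given the type
in the completion at $x$, and output $B=B_A$.

Write $q[b_0b_1]$ for the probability of a type, and put $t(q)=q[01]$. Any two
completions $q,q'$, at any inputs, agree on the distribution of $B_0$ and on
that of $B_1$. Hence
\begin{equation}
\label{eq:shift}
\begin{aligned}
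t(q)-t(q')&=q[01]-q'[01]=q[10]-q'[10]\\
&=q'[00]-q[00]=q'[11]-q[11].
\end{aligned}
\end{equation}
Thus \emph{the data are classical if and only if some value of $t$ is attained
by a completion at every input}.

\section{Completeness of the observational-interventional inequalities}
\label{sec:proof}

The two classes of inequalities in Ref.~\cite{poderini} are the trivial class
\begin{equation}
\label{eq:trivial}
p(b|\Do{a})-p(a,b|x)\ge0
\end{equation}
and the Hardy-like class
\begin{equation}
\label{eq:I}
\begin{aligned}
I_{l22}={}&p(a,\bar b|x)+p(\bar a,b|x)+p(b|\Do{a})\\
&-p(a,b|x')-p(\bar a,b|x')\ge0.
\end{aligned}
\end{equation}
Their equivalent form in terms of correlators is a change of coordinates,
recorded in Appendix~\ref{app:corr}.

\begin{prop}[\cite{poderini,rr14}]
\label{prop:main}
For any $l$, the data are classical if and only if \eqref{eq:trivial} holds for
all $a,b,x$ and \eqref{eq:I} holds for all $a,b$ and $x\ne x'$.
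\end{prop}

\begin{proof}
Both directions use one identity. For any completions $q$ at $x$ and $q'$ at
$x'$,
\begin{equation}
\label{eq:key}
\begin{aligned}
I_{l22}={}&t(q)-t(q')\\
&+q(B_0=B_1,\ A\oplus B\ne a\oplus b)\\
&+q'(B_0\ne B_1,\ B\ne b).
\end{aligned}
\end{equation}
To see this, let $E=\{B_a=\bar b,\ B_{\bar a}=b\}$. It is the part of the event
$A\oplus B\ne a\oplus b$ on which $B_0\ne B_1$, so
\begin{multline*}
p(a,\bar b|x)+p(\bar a,b|x)\\
=q(E)+q(B_0=B_1,\ A\oplus B\ne a\oplus b).
\end{multline*}
Splitting the event $b\in\{B_0,B_1\}$ first by the value of $B_a$ and then by
the value of $B$ gives
\begin{multline*}
p(b|\Do{a})+q'(E)\\
=p(a,b|x')+p(\bar a,b|x')+q'(B_0\ne B_1,\ B\ne b).
\end{multline*}
Add the two equations. Since $E$ is one of the types $01$ and $10$, we have
$q(E)-q'(E)=t(q)-t(q')$, and \eqref{eq:key} follows.

\emph{Necessity.} Classical data have completions with a common value of $t$.
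Then \eqref{eq:completion} gives \eqref{eq:trivial}, and \eqref{eq:key} gives
\eqref{eq:I}.

\emph{Sufficiency.} Suppose that the data satisfy \eqref{eq:trivial} and are
not classical. We find a violation of \eqref{eq:I}.

Every input $x$ has a completion. For each $a$, give the values $(a,b)$ and
$(\bar a,b)$ of the pair $(A,B_a)$ the weights $p(a,b|x)$ and
$p(b|\Do{a})-p(a,b|x)$. These are nonnegative by \eqref{eq:trivial}, and in both
pairs $A$ has its observed distribution. Join the two pairs by taking $B_0$ and
$B_1$ independent given $A$.

The completions at $x$ therefore form a nonempty polytope, on which $t$ ranges
over a closed interval $T_x$. These intervals have no common point, so the
smallest right endpoint lies below the largest left endpoint. That is, there
are inputs $x\ne x'$, a completion $q$ maximizing $t$ at $x$, and a completion
$q'$ minimizing $t$ at $x'$, with
\begin{equation}
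\label{eq:gap}
t(q)<t(q').
\end{equation}

Now consider the exchange
\begin{equation}
\label{eq:exchange}
\{00,\,11\}\ \longleftrightarrow\ \{01,\,10\},
\end{equation}
in which, at one fixed value of $A$, each type on one side loses a weight
$\varepsilon$ and each type on the other side gains $\varepsilon$. It preserves
the distributions of $(A,B_0)$ and $(A,B_1)$, hence \eqref{eq:completion}. It
raises $t$ from left to right and lowers $t$ from right to left. By
extremality, \emph{no value of $A$ occurs with both $00$ and $11$ under $q$, and
no value of $A$ occurs with both $01$ and $10$ under $q'$}. Here ``occurs''
means with positive probability.

By \eqref{eq:shift} and \eqref{eq:gap}, both $00$ and $11$ do occur under $q$,
and both $01$ and $10$ occur under $q'$. As $A$ has only two values, there are
bits $c$ and $b$ with the following properties.
\begin{itemize}
\item Under $q$, type $00$ occurs only with $A=c$ and type $11$ only with
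$A=\bar c$. So $A\oplus B=c$ whenever $B_0=B_1$.
\item Under $q'$, type $01$ occurs only with $A=b$ and type $10$ only with
$A=\bar b$. So $B=b$ whenever $B_0\ne B_1$.
\end{itemize}
With this $b$ and with $a=b\oplus c$, the last two terms of \eqref{eq:key}
vanish. Therefore $I_{l22}=t(q)-t(q')<0$.
\end{proof}

\subsection{The same exchange in the Bell scenario}

The proof above used no result about Bell inequalities. In fact it also yields
Fine's theorem, in the general form due to Pironio. Let $p(a,b|x,y)$ be a
no-signalling distribution with $y,b\in\{0,1\}$, where $x$ and $a$ now range
over arbitrary finite sets. It is \emph{local} if it equals
$\sum_\lambda p(\lambda)p(a|x,\lambda)p(b|y,\lambda)$ for some model. For
functions $f,g$ from the outcomes $a$ to $\{0,1\}$, the CHSH inequality for the
grouped outcomes reads
\begin{equation}
\label{eq:chsh}
\begin{aligned}
J={}&p(b\ne f(a)|x,0)+p(b\ne f(a)|x,1)\\
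&+p(b\ne g(a)|x',0)+p(b=g(a)|x',1)\ge1.
\end{aligned}
\end{equation}

\begin{prop}[\cite{fine,pironio}]
Such a distribution is local if and only if \eqref{eq:chsh} holds for all $f,g$
and $x\ne x'$.
\end{prop}

\begin{proof}
A completion at $x$ now means a distribution of $(A,B_0,B_1)$ in which
$(A,B_y)$ has distribution $p(a,b|x,y)$ for $y=0,1$. By no-signalling, these two
pairs agree on $A$, so completions exist, and the distribution of $B_y$ does not
depend on $x$, so \eqref{eq:shift} holds. As in Sec.~\ref{sec:scenario}, with
$B=B_y$, locality means that some value of $t$ is attained at every input.

Let $q,q'$ be completions at $x,x'$. If $B_0\ne B_1$, exactly one of the first
two events in \eqref{eq:chsh} holds, and otherwise both or neither do. The same
is true of the last two events with the cases reversed. Using \eqref{eq:shift},
\begin{multline*}
\tfrac12(J-1)=t(q)-t(q')+q\bigl(B_0=B_1\ne f(A)\bigr)\\
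+q'\bigl(B_0\ne B_1=g(A)\bigr).
\end{multline*}
This proves necessity. If $p$ is not local, choose extremal $q,q'$ as in
\eqref{eq:gap}. Put $f(a)=1$ exactly when $a$ occurs with $11$ under $q$, and
$g(a)=1$ exactly when $a$ occurs with $10$ under $q'$. By the exchange
\eqref{eq:exchange}, $f(A)=0$ on type $00$ under $q$, and $g(A)=0$ on type $01$
under $q'$. The last two terms therefore vanish, and $J<1$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have derived the observational-interventional polytope from one identity and
one exchange. The argument treats every $l$ at once, needs no assumption on the
marginals, and produces no redundant inequalities to be discarded. Its
necessity half is the usual reasoning about potential outcomes
\cite{hardy,finkelstein}, with the slack terms kept. Its sufficiency half
explains why that reasoning misses nothing: when no classical model exists,
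extremal completions make the slack terms zero.

The parameter $t$ is known in causal inference as the probability of necessity
and sufficiency, and Tian and Pearl \cite{tian} computed the endpoints of its
range $T_x$. We did not need their formulas, but the proof gives the size of a
violation a meaning in these terms. By \eqref{eq:key}, every instance of
\eqref{eq:I} obeys $I_{l22}\ge\max T_x-\min T_{x'}$, and the instance
constructed in the proof attains this bound. For nonclassical data satisfying
\eqref{eq:trivial}, the largest violation is therefore the largest gap between
two of the intervals $T_x$.

The method relies on the distribution of types having a single free parameter.
If $A$ or $B$ takes more values in the instrumental scenario, the intervals
become polytopes of higher dimension, which can meet in pairs without having a
common point. Whether exchanges give a useful description of the inequalities
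in those cases is a question we leave open.

\appendix

\section{Correlator form of the inequalities}
\label{app:corr}

Put $\alpha=(-1)^a$ and $\beta=(-1)^b$. Let $\corr{A}_x$, $\corr{B}_x$ and
$\corr{AB}_x$ be the means of $\alpha$, $\beta$ and $\alpha\beta$ under
$p(a,b|x)$, and let $\corr{B}_{\Do{a}}$ be the mean of $\beta$ under
$p(b|\Do{a})$. Then
\begin{align*}
4p(a,b|x)&=1+\alpha\corr{A}_x+\beta\corr{B}_x+\alpha\beta\corr{AB}_x,\\
2p(b|\Do{a})&=1+\beta\corr{B}_{\Do{a}}.
\end{align*}
Four times the left side of \eqref{eq:trivial} and twice $I_{l22}$ are,
respectively,
\begin{gather*}
1-\alpha\corr{A}_x
+\beta\bigl(2\corr{B}_{\Do{a}}-\corr{B}_x-\alpha\corr{AB}_x\bigr),\\
1+\beta\bigl(\corr{B}_{\Do{a}}-\corr{B}_{x'}-\alpha\corr{AB}_x\bigr).
\end{gather*}
Taking both signs of $\beta$, the conditions of Proposition~\ref{prop:main}
become
\begin{align*}
\bigl|2\corr{B}_{\Do{a}}-\corr{B}_x-\alpha\corr{AB}_x\bigr|
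&\le1-\alpha\corr{A}_x,\\
\bigl|\corr{B}_{\Do{a}}-\corr{B}_{x'}-\alpha\corr{AB}_x\bigr|&\le1.
\end{align*}
For $a=1$ these are the correlator inequalities of Ref.~\cite{poderini}, and
for $a=0$ they are the same inequalities with the values of $A$ relabeled.

\end{document}
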